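# On the Entrywise Stable Solution of Banded Least Squares Problems with a Quadratic Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.**

We give a randomized algorithm for the least squares problem with a quadratic equality or inequality constraint. With probability at least $1-\varepsilon$ it either returns the exact global solution of a problem whose data differ from the given ones by a relative amount of at most $\varepsilon$ in every entry, or reports correctly that some such problem has no solution. The nullspaces of the two matrices must intersect trivially. Nothing is assumed about condition, scaling or the hard case.

For band matrices of fixed bandwidth and total dimension $N$, the work is $O(N\ell)$ operations on floating point numbers of $O(\ell)$ bits. Here $\ell=\log_2(NL/\varepsilon)$, and $L$ bounds the binary exponent range of the data. The work grows exponentially with the bandwidth, but a variant for full matrices runs in polynomial time. The method also applies to the trust region subproblem and to any prescribed eigenpair of a symmetric band matrix.

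## 0. Introduction.

Our subject is the floating point solution of

$$\|Ax-b\|=\min\quad\text{subject to}\quad\|Cx-d\|=\alpha, \tag{0.1}$$

and of the same problem with the constraint $\|Cx-d\|\le\alpha$. All data are real and the norm is Euclidean. Absolute values of matrices and vectors, and inequalities between them, are meant entry by entry.

Gander [10] characterized the global solutions of (0.1). He included the case, now called the hard case, in which the normal equations are singular at the solution, and he showed how to exploit band structure when the multiplier is positive. For negative multipliers he expected numerical trouble, and he regarded a "foolproof machine independent algorithm" as a distant goal.

An example shows what such an algorithm should deliver. Let $A$ be the $n\times n$ matrix with $1$ on the diagonal and $-2$ on the superdiagonal, and let $C=I$, $b=d=0$, $\alpha=1$. The minimum is of order $2^{-n}$. It becomes zero if we put $-2^{1-n}$ in the lower left corner of $A$. A backward error that is small only in norm therefore guarantees nothing about the leading digit of the minimum, unless about $n$ digits are carried. Small relative changes of the individual entries, on the other hand, hardly affect it [9].

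We shall therefore require the computed vector to be the exact *global* solution for data that are relatively close to the given data in *every entry*. This requirement preserves all zeros and does not depend on the scaling of rows or columns. Theorem 1.1 meets it in nearly linear time for matrices of fixed bandwidth with trivially intersecting nullspaces. The number of digits is logarithmic in the dimension, and the theorem uses no condition number.

There is much earlier work on (0.1) in exact arithmetic. Moré and Sorensen [16] treated the hard case for a ball, and Moré [15] treated general quadratic constraints. Adachi and Nakatsukasa [1] reduced the problem to an eigenvalue problem. The algorithms of Jiang and Li [12] and of Wang and Kılınç-Karzan [21] are nearly linear in the number of nonzero entries. They bound an additive error in the objective, at a cost that grows with a power of the accuracy and depends on the regularity of the pencil.

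Rounding error results of the kind we want are known mainly for simpler problems. Iterative refinement gives a small entrywise backward error for linear systems that are not too ill conditioned or badly scaled [20]. Its application to least squares in [2] perturbs $A$ and $A^T$ differently. Pivoted Householder QR is stable row by row, up to a growth factor [7]. Eigenvalue counts are entrywise stable without any such condition for tridiagonal matrices [13] and, more generally, for matrices with acyclic graph [8]. We know of no published result of this kind for (0.1).

The proof has three parts. A small random change of the data makes every component of the solution of the augmented system well conditioned, even under unsymmetric perturbations (Section 2). Expansion by minors then computes these components, and the inertia, accurately in linear time (Section 3). Finally, giving each row of $C$ its own multiplier reduces the end of the search, hard case included, to a change of rank one (Section 4). Section 5 assembles the algorithm.

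The result is a theoretical one. The algorithm needs random numbers and a longer mantissa than that of its answer, and its constants are large.

## 1. Basic Definitions and Remarks.

Let $A$ be $m\times n$ with $m\ge0$, let $C$ be $p\times n$ with rows $c_i^T$, and let $S$ be symmetric of order $n$. We admit the objective

$$F(x)=\|Ax-b\|^2+x^TSx-2g^Tx .$$

*Problem (P1):* minimize $F(x)$ subject to $\|Cx-d\|\le\alpha$.

*Problem (P1E):* minimize $F(x)$ subject to $\|Cx-d\|=\alpha$.

For $S=0$, $g=0$ these are the problems of the same names in [10]. For $m=0$, $C=I$, $d=0$, (P1) is the trust region subproblem. A *solution* is always a global minimizer. An *$\varepsilon$-neighbour* of a problem arises by multiplying $\alpha$ and each entry of $A,b,C,d,S,g$ by its own factor in $[1-\varepsilon,1+\varepsilon]$, keeping $S$ symmetric.

Put $N=m+n+p$. Our assumptions are:

(A1) $\alpha>0$, $C\ne0$, and the nullspaces satisfy $NS(A)\cap NS(C)=\{0\}$.

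(A2) The entries $(i,j)$ of $A$, $C$ and $S$ vanish for $|i-j|>w$, where $1\le w\le N$.

(A3) The data are binary floating point numbers that are integer multiples of $2^{-L}$ of modulus at most $2^L$, where $L\ge1$.

Each arithmetic operation, square root, or reading of an entry has a relative error of at most $u$.

**Theorem 1.1.** Assume (A1)–(A3), let $0<\varepsilon\le1/2$, and put $\ell=\log_2(NL/\varepsilon)$. For each of (P1) and (P1E) there is a randomized algorithm that performs $2^{O(w)}N\ell$ operations on numbers with mantissas of $O(w\ell)$ bits and exponents of $O(\ell)$ bits. With probability at least $1-\varepsilon$ one of the following holds.

(i) It returns a vector $\hat x$ that is an exact solution of an $\varepsilon$-neighbour.

(ii) It reports "no solution", and some $\varepsilon$-neighbour is infeasible or unbounded below.

The implied constants are absolute.

Case (ii) is impossible if, for instance, $S$, $g$ and $d$ vanish, or if $C$ is diagonal and nonsingular. The proof of the theorem is completed in Section 5.3.

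For a vector of multipliers $\lambda\in\mathbb R^p$ we put $\Lambda=\operatorname{diag}(\lambda_i)$ and

$$\mathcal L(x,\lambda)=F(x)+\sum_i\lambda_i(c_i^Tx-d_i)^2,\qquad H(\lambda)=A^TA+S+C^T\Lambda C .$$

A scalar $\lambda$ stands for the vector with all components equal to it. The function $\mathcal L(\cdot,\lambda)$ is stationary where the normal equations

$$H(\lambda)x=A^Tb+g+C^T\Lambda d \tag{1.1}$$

hold. If $H(\lambda)$ is nonsingular, their solution is $x(\lambda)$, and $r(\lambda)=Cx(\lambda)-d$.

When no $\lambda_i$ vanishes, (1.1) is equivalent to the augmented system (compare [10, (5.2)])

$$K(\lambda)z=y,\qquad K(\lambda)=\begin{pmatrix}-I&A&0\\A^T&S&C^T\\0&C&-\Lambda^{-1}\end{pmatrix},\quad z=\begin{pmatrix}Ax-b\\x\\\Lambda r\end{pmatrix},\quad y=\begin{pmatrix}b\\g\\d\end{pmatrix}. \tag{1.2}$$

The matrix $H(\lambda)$ is the Schur complement of the two outer diagonal blocks. Its inertia can therefore be read off from that of $K(\lambda)$.

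We reorder (1.2) as follows. Row $i$ of $A$ and row $i$ of $C$ get the key $i$, and $x_j$ gets the key $j+w$. The unknowns are sorted by key, with $x_j$ last in a tie. Then $K(\lambda)$ has half-bandwidth at most $6w+2$, and each $x_j$ comes after all rows of $A$ and $C$ in which it occurs.

## 2. The Condition of the Augmented System.

In this section $K$ is any symmetric matrix of order $N$, and $G=K^{-1}$ when the inverse exists.

We call the pair $(K,y)$ *$\kappa$-regular* if $K$ is nonsingular and $y$ is a limit of vectors $Kz$, where $z$ has no zero component and

$$|G|\,|K|\,|z|\le\kappa|z| . \tag{2.1}$$

The limit allows for zeros in the solution. Necessarily $\kappa\ge1$. For a nonsingular matrix $B$, let $\rho(B)$ denote the spectral radius of $|B^{-1}||B|$, the optimal condition number of Bauer [5]. Since $|z|$ is a positive vector, (2.1) implies $\rho(K)\le\kappa$.

### 2.1 Symmetric and General Perturbations.

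A change of the data changes $K$ symmetrically, whereas rounding errors do not. Rump [18] showed that the corresponding entrywise condition numbers can be arbitrarily far apart when the solution is measured in norm. The next lemma says that this cannot happen when each component is measured relative to itself.

**Lemma 2.1.** Let $z=Gy$ have no zero component. Suppose that $\kappa_0\ge1$ and that for all $i,j,k$

$$|K_{jk}(G_{ij}z_k+G_{ik}z_j)|\le\kappa_0|z_i|,\qquad|G_{ij}y_j|\le\kappa_0|z_i| . \tag{2.2}$$

Then (2.1) holds with $\kappa=2N^5\kappa_0^2$.

*Proof.* With $Z=\operatorname{diag}(z_i)$, replace $K$ by $ZKZ$ and $y$ by $Zy$. This affects neither (2.1) nor (2.2), so we may assume $z=(1,\dots,1)^T$. Then $y$ is the vector of row sums of $K$. It suffices to prove, for all $i,j,k$,

$$|G_{ij}K_{jk}|\le2N^3\kappa_0^2 . \tag{2.3}$$

Fix $j,k$ with $K_{jk}\neq0$ and put $t=|K_{jk}|/(2N^2\kappa_0)$. Join two indices $a,b$ by an edge if $|K_{ab}|>t$, loops being allowed. Let $\Gamma$ be the connected component containing $j$ and $k$. Along each edge we have

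$$|G_{ia}+G_{ib}|\le\kappa_0/t . \tag{2.4}$$

Suppose $\Gamma$ contains an index $a$ with $|y_a|>t$. Then $|G_{ia}|\le\kappa_0/t$, and (2.4) along a path from $a$ to $j$ gives $|G_{ij}|\le N\kappa_0/t$. This is (2.3).

Suppose $\Gamma$ is not bipartite. Then some closed walk through $j$ has odd length at most $2N-1$. The alternating sum of the terms $G_{ia}+G_{ib}$ along it equals $2G_{ij}$. Again $|G_{ij}|\le N\kappa_0/t$.

In the remaining case $\Gamma$ is bipartite, with classes $R\ni j$ and $X\ni k$, and $|y_a|\le t$ on $\Gamma$. We show that this is impossible. Let $\chi$ be the indicator vector of $X$ and put $s=K\chi$. Then

$$s_a=\sum_{b\in X}K_{ab}\quad(a\notin R),\qquad s_a=y_a-\sum_{b\notin X}K_{ab}\quad(a\in R).$$

Each expression has at most $N$ terms, all of modulus at most $t$, so $|s_a|\le Nt$. From $\chi=Gs$, the symmetry of $G$, and (2.2) we obtain

$$1=\chi_j+\chi_k=\sum_a(G_{aj}+G_{ak})s_a\le N\,\frac{\kappa_0}{|K_{jk}|}\,Nt=\frac12 ,$$

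a contradiction. □

### 2.2 Random Perturbations.

The use of a random perturbation to limit the required precision goes back to smoothed analysis [19]; see also [3]. Cheung and Cucker [6] bounded entrywise condition numbers for matrices with independent entries by way of Cramer's rule. We follow that route as far as (2.2) and then apply Lemma 2.1.

Let $0<h\le1$ and let $Q$ be a positive integer. To *randomize* $(K,y)$ means to multiply each pair $K_{jk}=K_{kj}$, and each $y_j$, by a factor $1+\xi$. The numbers $\xi$ are independent and uniform on $\{0,h/Q,\dots,(Q-1)h/Q\}$.

**Theorem 2.1.** Suppose the determinant of the randomized matrix is not the zero polynomial in the $\xi$. Then, with probability at least $1-16N^3/Q$, the randomized pair is $\kappa$-regular for

$$\kappa=2N^5(32Q/h)^2 . \tag{2.5}$$

*Proof.* There are $V\le2N^2$ variables $\xi$. Let $P$ be a nonzero polynomial of degree at most two in each of them. By induction on $V$, it vanishes with probability at most $2V/Q$.

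Now fix all variables but one. Unless $P$ becomes identically zero, it has at most two complex roots. Each root is closer than $h/(2Q)$ to at most one admissible value of the free variable. Hence, except with probability $4V/Q$,

$$P\ne0\quad\text{and}\quad|\partial P/\partial\xi|\le(4Q/h)\,|P|\ \text{ for every variable }\xi. \tag{2.6}$$

Assume first that $y$ has no zero component, and write $K,y$ for the randomized pair. The components of $z=Gy$ are the quotients of

$$P_i=\sum_j\operatorname{adj}(K)_{ij}\,y_j$$

by $\det K$. No $P_i$ is the zero polynomial, because no row of the adjugate vanishes identically and each $y_j$ has its own variable. Except with probability $4V(N+1)/Q\le16N^3/Q$, (2.6) holds for $\det K$ and all $P_i$. Then $z_i\ne0$ and

$$|(1+\xi)\,\partial z_i/\partial\xi|\le(16Q/h)\,|z_i| .$$

For the variable of $K_{jk}$, the expression inside the absolute value is $-K_{jk}(G_{ij}z_k+G_{ik}z_j)$ if $j\ne k$, and half of this if $j=k$. For the variable of $y_j$ it is $G_{ij}y_j$. Thus (2.2) holds with $\kappa_0=32Q/h$, and Lemma 2.1 gives (2.1).

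If $y$ has zero components, replace them by $1/\nu$ for $\nu=1,2,\dots$. For each $\nu$ we get (2.1) on a set of samples of the stated probability. The sample space is finite, so one such set occurs for infinitely many $\nu$. On this set the randomized pair is $\kappa$-regular. □

## 3. Solution of a Linear System with Band Matrix.

Let $K$ have half-bandwidth at most $\omega$, where $\omega\ge1$. Inequality (2.1) says that the system is well conditioned after a scaling that depends on its unknown solution. We therefore use a method that is insensitive to scaling, namely Cramer's rule with expansion by minors. Recurrences for minors are familiar from boundary value problems [11].

### 3.1 The Recurrences.

Append $y$ to $K$ as column $N+1$, and let $\Delta_j$ be the determinant left after deleting column $j$. Then $\Delta_{N+1}=\det K$ and

$$z_j=(-1)^{N-j}\Delta_j/\Delta_{N+1}.$$

Let $U_k(I)$ be the minor with rows $1,\dots,k$ and column set $I$. Let $V_k(J)$ be the minor with rows $k+1,\dots,N$ and column set $J$. Starting from $U_0(\emptyset)=V_N(\emptyset)=1$ we have, with the signs of Laplace's expansion,

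$$U_k(I)=\sum_{c\in I}\pm K_{kc}U_{k-1}(I\setminus c),\qquad V_{k-1}(J)=\sum_{c\in J}\pm K_{kc}V_k(J\setminus c), \tag{3.1}$$

$$\Delta_j=\sum\pm\,U_j(I)V_j(J)\qquad(j\le N). \tag{3.2}$$

In (3.2) the sets $I,J$ partition the columns other than $j$. The leading principal minors of $K$ are the numbers $U_k(\{1,\dots,k\})$.

Define the window

$$W_k=\{c\le N:\ k-\omega<c\le k+\omega\}\cup\{N+1\}.$$

The columns $c\le k-\omega$ vanish below row $k$, and the columns $k+\omega<c\le N$ vanish in the first $k$ rows. So at stage $k$ we need only those sets $I$ that contain all columns of the first kind and none of the second, and only those sets $J$ with the opposite property. Apart from terms that vanish because of the band structure, (3.1) refers only to sets of the same form.

Each of these sets is determined by its intersection with $W_k$. There are therefore at most $2^{2\omega+1}$ sets $I$, and as many sets $J$, at each stage. All $\Delta_j$ and all leading principal minors together cost $2^{O(\omega)}N$ operations.

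### 3.2 The Rounding Errors.

**Lemma 3.1.** Let $B$ be nonsingular and $|B'|\le|B|$. If $B'$ differs from $B$ in at most $k$ columns, then

$$|\det B'|\le(1+2\rho(B))^k|\det B| .$$

*Proof.* The matrix $B^{-1}(B'-B)$ has rank at most $k$ and is bounded entrywise by $2|B^{-1}||B|$. Hence it has at most $k$ nonzero eigenvalues, each of modulus at most $2\rho(B)$. □

**Lemma 3.2.** Let $z$ satisfy (2.1) and have no zero component. Let $B$ be $K$ with column $j$ replaced by $y=Kz$. Then $B$ is nonsingular and $\rho(B)\le4\kappa$.

*Proof.* Denote the rows of $G$ by $G_i$. Row $j$ of $B^{-1}$ is $G_j/z_j$, and row $i\neq j$ is $G_i-(z_i/z_j)G_j$. Let $v$ be $|z|$ with component $j$ replaced by $1$. Then $|B|v\le2|K||z|$, and (2.1) gives $|B^{-1}||B|v\le4\kappa v$. Since $v$ is positive, the claim follows. □

**Theorem 3.1.** Let $(K,y)$ be $\kappa$-regular, and suppose that

$$\beta:=N(72\kappa)^{2\omega+2}u\le1 .$$

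Let each entry be formed with at most four roundings. Then the values computed from (3.1), (3.2) satisfy

$$|\hat\Delta_j-\Delta_j|\le2\beta|\Delta_j|,\qquad j=1,\dots,N+1 .$$

The same relative bound holds for the determinant of every nonsingular leading principal submatrix $B$ with $\rho(B)\le\kappa$.

*Proof.* Let $B$ be the matrix whose determinant is computed. For a bijection $\pi$ from its rows to its columns, put $I_k=\{\pi(1),\dots,\pi(k)\}$. Unrolling the recurrences shows that the computed value is

$$\hat\Delta=\sum_\pi\operatorname{sgn}(\pi)\prod_kK_{k,\pi(k)}\prod_k\bigl(1+\theta_k(I_{k-1},I_k)\bigr). \tag{3.3}$$

Here $\theta_k$ collects the errors made with row $k$ in (3.1). The errors of (3.2) depend only on $I_j$ and are included in $\theta_j$. Each factor accounts for at most $2^{2\omega+1}+2\omega+7\le2^{2\omega+3}$ roundings, so

$$|\theta_k|\le2^{2\omega+4}u .$$

On the terms allowed by the band structure, $\theta_k$ is a function of at most $4\omega+2$ signs $\sigma_{lc}$. These are indexed by $l\in\{k-1,k\}$ and $c\in W_l$, with $\sigma_{lc}=-1$ if $c\in I_l$ and $\sigma_{lc}=1$ otherwise. Extend $\theta_k$ by zero to all sign patterns and write it as a multilinear polynomial in the signs. It has at most $2^{4\omega+2}$ monomials. Each coefficient is an average of values $\pm\theta_k$, so the moduli of the coefficients sum to at most $8^{2\omega+2}u$.

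Multiplying every term of a determinant by $\sigma_{lc}$ has the same effect as negating the first $l$ entries of column $c$. The signs belonging to one $k$ concern at most $2\omega+2$ columns.

Now expand the last product in (3.3). A set $T$ of indices $k$ contributes a combination of determinants $\det B'$, where $|B'|=|B|$ and at most $(2\omega+2)|T|$ columns are changed. The moduli of its coefficients sum to at most $(8^{2\omega+2}u)^{|T|}$. The empty set contributes $\det B$. If $B$ is nonsingular with $\rho(B)\le4\kappa$, Lemma 3.1 therefore gives

$$|\hat\Delta-\det B|\le\bigl((1+\beta/N)^N-1\bigr)|\det B|\le2\beta|\det B| . \tag{3.4}$$

This proves the claims about principal minors and about $\Delta_{N+1}$.

For $j\le N$, keep the functions $\theta_k$ of the actual computation fixed, and replace $y$ in (3.3) by the approximating vectors $Kz$ from the definition of regularity. By Lemma 3.2, (3.4) holds for each of them, since permuting columns does not change $\rho$. Both sides of (3.4) are continuous in $y$, so it holds for $y$ too. □

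In particular, a vanishing $\Delta_j$ is computed as zero. If $2\beta<1$ and all leading principal submatrices satisfy the hypothesis, then all leading principal minors get their correct signs. Jacobi's rule then yields the exact inertia of $K$.

## 4. The Normal Equations with One Multiplier for Each Row.

Accurate solutions of (1.1) do not yet solve our problem. The multiplier we want may coincide with a pole of the length function, or lie closer to one than our precision can resolve. In the hard case the length function may have no pole there at all. We get around both difficulties with the following observation.

**Lemma 4.1.** Let $x$ minimize $\mathcal L(\cdot,\lambda)$ on $\mathbb R^n$, where $\lambda_i=\lambda^*(1+\theta_i)$ and $0\le\theta_i\le h$. Multiply row $i$ of $(C,d)$ by $\sqrt{1+\theta_i}$ to obtain $(C^*,d^*)$, and put $\alpha^*=\|C^*x-d^*\|$. Then $x$ solves (P1E) for $C^*,d^*,\alpha^*$. If $\lambda^*\ge0$, it also solves (P1).

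*Proof.* The vector $x$ minimizes $F+\lambda^*\|C^*\cdot-d^*\|^2$ on $\mathbb R^n$. The second term is constant on the feasible set of (P1E). For $\lambda^*\ge0$ its maximum over the feasible set of (P1) is attained at $x$. □

### 4.1 Change of a Single Multiplier.

By Lemma 4.1 we may pass between two close scalar multipliers one row at a time. During each such step the solution moves on a straight line.

Moré and Sorensen [16] also finish with a step along a line, and obtain a nearly optimal value. Twisted factorizations [17] use a change of rank one to make a tridiagonal matrix singular. The next lemma combines these two ideas and gives an exact minimizer.

**Lemma 4.2.** Let $H=H(\lambda)$ be positive definite, and put $x=x(\lambda)$, $r=r(\lambda)$, $v=H^{-1}c_i$. Let $t_0>0$ and $\alpha_0>\|r\|$. Suppose that $H(\lambda-t_0e_i)$ is not positive definite, or else that $\|r(\lambda-t_0e_i)\|\ge\alpha_0$. Then:

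(i) $2t_0\|Cv\|\ge1-\|r\|/\alpha_0$.

(ii) If $s\ne0$, $sr_i\ge0$ and $\|r+sCv\|<\alpha_0$, then $x+sv$ minimizes $\mathcal L(\cdot,\lambda-te_i)$ on $\mathbb R^n$ for some $t\in(0,t_0]$.

*Proof.* Put $\gamma=c_i^Tv\ge0$. The matrix $H(\lambda-te_i)=H-tc_ic_i^T$ is positive definite for $t\gamma<1$ and positive semidefinite for $t\gamma\le1$. Substitution shows that $x+sv$ solves the normal equations for $\lambda-te_i$ if

$$s=t(r_i+s\gamma). \tag{4.1}$$

If $t_0\gamma<1$, the hypothesis therefore says that

$$\|r+s_1Cv\|\ge\alpha_0,\qquad s_1=\frac{t_0r_i}{1-t_0\gamma}. \tag{4.2}$$

(i) If $t_0\gamma\ge1/2$, use $\|Cv\|\ge\gamma$. Otherwise $|s_1|\le2t_0\alpha_0$, while $|s_1|\,\|Cv\|\ge\alpha_0-\|r\|$ by (4.2).

(ii) By (i) we have $v\ne0$, hence $\gamma>0$. Put $t=1/(\gamma+r_i/s)$. Then $0<t\gamma\le1$ and (4.1) holds, so $x+sv$ is a minimizer. It remains to show that $t\le t_0$.

This is clear if $t_0\gamma\ge1$. Otherwise (4.2) shows that $r_i\ne0$ and, by convexity of the norm, that $s_1$ does not lie between $0$ and $s$. Since $s$ and $s_1$ have the same sign, $|s|<|s_1|$. Thus $t<1/(\gamma+r_i/s_1)=t_0$. □

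### 4.2 The Extreme Values of the Multiplier.

Here $\lambda$ is a scalar and $\alpha_{\min}=\min_x\|Cx-d\|$. The limits $\lambda\to0$ and $\lambda\to\infty$ are discussed for $S=0$, $g=0$ in [10, Section 2].

**Lemma 4.3.** Suppose that $C\ne0$ and that $\det H(\lambda)$ is not identically zero.

(i) If some $H(\lambda_0)$ is positive definite, then $\|r(\lambda)\|\to\alpha_{\min}$ as $\lambda\to\infty$.

(ii) If no $H(\lambda)$ is positive definite and $\alpha>\alpha_{\min}$, then $F$ is unbounded below on $\|Cx-d\|=\alpha$.

(iii) Let $H(\lambda)$ be positive definite for $\lambda>0$, and let $r(\lambda)$ stay bounded as $\lambda\to0$. Then for every vector $q$ the limits

$$x_0=\lim_{\lambda\to0}x(\lambda),\qquad v_0=\lim_{\lambda\to0}\lambda H(\lambda)^{-1}q \tag{4.3}$$

exist, and every point $x_0+sv_0$ minimizes $F$ on $\mathbb R^n$. Moreover $Cv_0\ne0$ unless $q$ is orthogonal to $NS(H(0))$.

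*Proof.* (i) Let $\bar x$ attain $\alpha_{\min}$. For $\lambda>\lambda_0$,

$$\min\mathcal L(\cdot,\lambda_0)+(\lambda-\lambda_0)\|r(\lambda)\|^2\le\mathcal L(x(\lambda),\lambda)\le F(\bar x)+\lambda\alpha_{\min}^2 .$$

Divide by $\lambda$ and use $\|r(\lambda)\|\ge\alpha_{\min}$.

(ii) Choose unit vectors $v_\lambda$ with $v_\lambda^TH(\lambda)v_\lambda\le0$. A limit point $v$ for $\lambda\to\infty$ has $Cv=0$ and $v^TH(0)v\le0$. The feasible set is invariant under translation by multiples of $v$. If $F$ were bounded below on it, then

$$v^T(H(0)x-A^Tb-g)=0$$

for all feasible $x$. The feasible set lies in no hyperplane, since $C\ne0$ and $\alpha>\alpha_{\min}$. Hence $H(0)v=0$, and so $H(\lambda)v=0$ for all $\lambda$. This is a contradiction.

(iii) Both functions in (4.3) are rational. If $x(\lambda)$ had a pole at $0$, its leading coefficient would be annihilated by $H(0)$, because of (1.1), and by $C$, because $r$ is bounded. This contradicts definiteness. So $x_0$ exists and satisfies (1.1) for $\lambda=0$, where $H(0)$ is positive semidefinite.

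For $0<\lambda\le1$ the difference $H(\lambda)-\lambda H(1)$ is positive semidefinite. Thus $\lambda H(\lambda)^{-1}$ is bounded, $v_0$ exists, and $H(0)v_0=0$. Finally, for $a\in NS(H(0))$ we have $a^Tq=a^TC^TC\,\lambda H(\lambda)^{-1}q$. In the limit, $a^Tq=a^TC^TCv_0$. □

## 5. Computational Aspects.

### 5.1 Preparation of the Problem.

Let $h$ be the power of two in $(\varepsilon/40,\varepsilon/20]$. Put $\eta=h^2/(100n)$ and $Q=2^{\lceil c\ell\rceil}$, where the absolute constant $c$ is fixed below.

**The perturbed problem.** We randomize (1.2), using the same numbers $\xi$ for all $\lambda$. The outer diagonal blocks become $-D_A$ and $-D_C\Lambda^{-1}$, where $D_A$ and $D_C$ are diagonal with entries $1+\xi$. Symmetric scaling by $\operatorname{diag}(D_A^{-1/2},I,D_C^{-1/2})$ restores the form (1.2), with data that do not depend on $\lambda$.

From now on $A,b,C,d,S,g,H,x,r$ refer to these perturbed data. We compute with the unscaled randomized system and rescale its solution. We also draw a vector $q\in\mathbb R^n$ with new independent components $1+\xi$.

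**The limits.** For scalar $\lambda$, consider the functions $\det K(\lambda)$ (before the scaling) and $\|r(\lambda)\|^2$, together with the components of

$$x(\lambda),\qquad D_C^{1/2}r(\lambda),\qquad\lambda H(\lambda)^{-1}q,\qquad\lambda D_C^{1/2}CH(\lambda)^{-1}q .$$

By (A3) and Cramer's rule, each is a quotient of integer polynomials whose coefficients have modulus at most $2^M$, for an integer $M=O(N(L+c\ell))$. We take $M\ge2L+\log_2(1/\eta)+4$ and put $\tau=2^{-4M}$.

For $0<|\lambda|\le\tau$ the lowest terms dominate. Each of these functions that is not identically zero therefore has the form

$$a\lambda^k(1+\theta),\qquad2^{-M}\le|a|\le2^M,\quad|\theta|\le2^{3-3M}\le\eta. \tag{5.1}$$

The same holds, with other $a$ and $k$, for $|\lambda|\ge1/\tau$. In particular $H(\lambda)$ is nonsingular in these ranges.

At $\lambda=\pm\tau$ there are three possibilities.

- If the limit at $0$ is zero, the modulus is at most $2^{1-3M}$.
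- If the limit is infinite, the modulus is at least $2^{3M-1}$.
- Otherwise the modulus is at least $2^{-M-1}$, and the value approximates the limit with relative error at most $\eta$.

The same applies at $\lambda=1/\tau$ to the limit at infinity. Finite limits are thus obtained by evaluating at $\tau$ and replacing values of modulus below $2^{-2M}$ by zero. Note also that $2^{-M}\le\alpha^2\le2^M$.

**The chains.** Take as grid the numbers $(1+kh)2^e$ in $[\tau,1/\tau]$, with integers $e$ and $0\le k<1/h$. The *positive chain* of multiplier vectors starts at the scalar $1/\tau$. It lowers the components $1,\dots,p$ one after another to the next grid value, and repeats this until it reaches the scalar $\tau$. The *negative chain* descends in the same way from $-\tau$ to $-1/\tau$.

Each chain has $8Mp/h+1$ members, which are generated from their index when needed. The successor of $\lambda$ has the form $\lambda-t_0e_i$ with $0<t_0\le h|\lambda_i|$. Every vector between the two has the form required in Lemma 4.1, with $|\lambda^*|$ a grid value.

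**The favourable event.** No leading principal minor of the randomized $K(\lambda)$ is the zero polynomial in the $\xi$. To see this, give the $\xi$ real values that remove $S$, turn the outer diagonal blocks into $-I$, and leave the given $A$ and $C$ unchanged. By the ordering of Section 1 and by (A1), each leading submatrix then becomes a permutation of

$$\begin{pmatrix}-I&B\\B^T&0\end{pmatrix}$$

with $B$ of full column rank. This matrix is nonsingular.

Let $\kappa$ be given by (2.5). We require the following, the first two for every member $\lambda$ of both chains.

(a) Each leading principal submatrix $B$ of $K(\lambda)$ is nonsingular with $\rho(B)\le\kappa$.

(b) The pair $(K(\lambda),y)$ is $\kappa$-regular for the right hand side of the problem, for $y=(0,q,0)$, and for each $y=(0,0,e_i)$.

(c) If $H(0)$ is singular, then $q$ is not orthogonal to its nullspace.

Theorem 2.1 applies to (a) and (b), since regularity is unaffected by a nonzero scalar factor in $y$. Condition (c) fails with probability at most $1/Q$. The total probability of failure is

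$$O\bigl(N^6(L+c\ell)/(\varepsilon Q)\bigr),$$

which is at most $\varepsilon$ for a sufficiently large absolute constant $c$. We assume (a)–(c) from now on. They cover all members of the chains, so the adaptive choice of $\lambda$ needs no further argument.

**The test.** We have $\kappa=2^{O(\ell)}$. By Theorem 3.1, mantissas of $O(w\ell)$ bits suffice to obtain the exact inertia of $H(\lambda)$, and to obtain $\|r\|/\alpha$ and each component of $x$ and $r$ with relative error at most $\eta$. This holds for each right hand side in (b), and one evaluation costs $2^{O(w)}N$ operations. The finite limits above are obtained with relative error at most $3\eta$. We also take $u\le\eta/(100N)$. All exponents that occur are $O(N(M+w\ell))$ in modulus and so have $O(\ell)$ bits.

We *accept* $\lambda$ if $H(\lambda)$ is positive definite and the computed value of $\|r(\lambda)\|/\alpha$ is at most $1$. Otherwise we *reject* it. Thus

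$$\begin{aligned}\lambda\text{ accepted}&\ \Rightarrow\ H(\lambda)\text{ is positive definite and }\|r(\lambda)\|\le(1+h)\alpha,\\ \lambda\text{ rejected}&\ \Rightarrow\ H(\lambda)\text{ is not positive definite, or }\|r(\lambda)\|\ge(1-h)\alpha.\end{aligned} \tag{5.2}$$

### 5.2 The Final Step.

We must move along a line until the constraint is nearly satisfied, without losing any component of the result to cancellation.

**Lemma 5.1.** Let a sign $\sigma$ be given. Let the components of $x$, $v$ and $r=Cx-d$ be known with relative errors at most $3\eta$. In case $\|r\|\le(1-5h)\alpha$, assume also that $Cv\ne0$ and that $Cv$ is known with an error of norm at most $3\eta\|Cv\|$. Then $O(N\ell)$ operations produce $s$ and $\hat x$ with

$$|\hat x-(x+sv)|\le h\,|x+sv|$$

such that either $s=0$ and $\|r\|\ge(1-7h)\alpha$, or

$$\sigma s>0,\qquad\|r\|\le(1-5h)\alpha,\qquad(1-8h)\alpha\le\|r+sCv\|\le(1-2h)\alpha. \tag{5.3}$$

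*Proof.* Let $\tilde x,\tilde v$ be the known approximations. If the computed norm of $r$ is at least $(1-6h)\alpha$, take $s=0$ and $\hat x=\tilde x$.

Otherwise $\|r\|\le(1-5h)\alpha$. The function $\|r+sCv\|$ has Lipschitz constant $\|Cv\|$, and it exceeds $\alpha$ when $|s|$ is the computed value of $3\alpha/\|Cv\|$. Up to that point we can evaluate it with error at most $20\eta\alpha$. So $O(\ell)$ bisection steps give a number $s_0$ of sign $\sigma$ with

$$(1-6h)\alpha\le\|r+s_0Cv\|\le(1-4h)\alpha .$$

Since $\|s_0Cv\|\le2\alpha$, every $s$ between $(1-h)s_0$ and $s_0$ satisfies (5.3).

Take $n+1$ equally spaced candidates in this interval. For each $j$ with $\tilde v_j\ne0$, strike out the candidate nearest to $-\tilde x_j/\tilde v_j$. Let $s$ be one that remains. Allowing for rounding, its distance from each of these quotients is at least $|s_0|h/(3n)$. Therefore, for all $j$,

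$$|\tilde x_j|+|s\tilde v_j|\le(1+6n/h)\,|\tilde x_j+s\tilde v_j| .$$

Both $\tilde x_j+s\tilde v_j$ and its computed value $\hat x_j$ differ from $x_j+sv_j$ by at most

$$5\eta(|\tilde x_j|+|s\tilde v_j|)\le0.35\,h\,|\tilde x_j+s\tilde v_j| .$$

This gives the asserted bound. □

We call this procedure *finish*$(x,v,\sigma)$.

### 5.3 The Algorithm.

With $x_0$ and $v_0$ from (4.3), and with $\operatorname{sign}0=1$, the algorithm is as follows.

```
procedure search(chain);
begin
    bisect the chain until an accepted λ is
        directly followed by a rejected λ − t0·e_i;
    finish(x(λ), H(λ)^(-1) c_i, sign r_i(λ))
end;

randomize;
if 1/τ is rejected then report "no solution"
else if τ is rejected then search(positive chain)
else if the problem is (P1) then return x0
else if −τ is accepted then search(negative chain)
else finish(x0, v0, +1).
```

*Proof of Theorem 1.1.* The algorithm makes $O(\log(Mp/h))=O(\ell)$ evaluations, which gives the operation count. We check the branches.

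**The report "no solution".** Suppose $H(1/\tau)$ is positive definite. Then (5.2), (5.1) and Lemma 4.3(i) give $\alpha_{\min}\ge(1-2h)\alpha$. The perturbed problem with radius $(1-3h)\alpha$ is infeasible.

Suppose $H(1/\tau)$ is not positive definite. Then no $H(\lambda)$ is, by monotonicity for $\lambda<1/\tau$ and by nonsingularity for $\lambda\ge1/\tau$. If $\alpha\le\alpha_{\min}$, we again reduce the radius. If $\alpha>\alpha_{\min}$, the problem is unbounded by Lemma 4.3(ii).

**A search.** The scalar $-1/\tau$ is always rejected, because $C\ne0$ and the inertia of $H(\lambda)$ is constant for $\lambda\le-1/\tau$. So a searched chain begins with an accepted member and ends with a rejected one. Bisection finds the required pair, whether or not the test is monotone along the chain.

Put $v=H(\lambda)^{-1}c_i$. For the data $b=0$, $g=0$, $d=e_i$, the normal equations have the solution $\lambda_iv$ and the residual $\lambda_iCv-e_i$. One more evaluation therefore supplies $v$ and $Cv$.

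If $\|r\|\le(1-5h)\alpha$, Lemma 4.2 applies with $\alpha_0=(1-h)\alpha$. Part (i) and $t_0\le h|\lambda_i|$ give $\|\lambda_iCv\|\ge2$. Adding $e_i$ to the computed residual thus yields $Cv$ as accurately as Lemma 5.1 requires. The computed sign of $r_i$ is exact.

Let $s$ be the step chosen by *finish*. Then $x^*=x+sv$ minimizes $\mathcal L(\cdot,\lambda-te_i)$ for some $t\in[0,t_0]$. This is clear for $s=0$, and it follows from (5.3) and Lemma 4.2(ii) otherwise. By Lemma 4.1, $x^*$ is an exact solution once the rows of $(C,d)$ are scaled by factors in $[1,\sqrt{1+h}]$ and $\alpha$ is changed by a relative amount of at most $8h$. For (P1) only the positive chain is searched, so that $\lambda^*>0$.

**The multiplier zero.** In the two remaining branches $\tau$ is accepted. By (5.1) and (5.2), the hypotheses of Lemma 4.3(iii) hold, and $r_0=Cx_0-d$ satisfies $\|r_0\|\le(1+2h)\alpha$. Hence $x^*=x_0$ solves (P1) with radius $(1+2h)\alpha$.

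For (P1E) the scalar $-\tau$ is rejected. If $\|r_0\|\le(1-5h)\alpha$, then $H(0)$ must be singular. For otherwise (5.1) would make $H(-\tau)$ positive definite and $\|r(-\tau)\|<(1-h)\alpha$, contrary to (5.2). By (c) and Lemma 4.3(iii) we then have $Cv_0\ne0$. So Lemma 5.1 applies. The point $x^*=x_0+sv_0$ minimizes $F$ on $\mathbb R^n$. It solves (P1E) with radius $\|Cx^*-d\|$, which is within $8h\alpha$ of $\alpha$.

**The total perturbation.** In every branch that returns a vector we have $\hat x=Tx^*$, with $T$ diagonal and $|T-I|\le hI$. Replace $A,C,S,g$ by $AT^{-1}$, $CT^{-1}$, $T^{-1}ST^{-1}$, $T^{-1}g$. Then $\hat x$ itself is an exact solution.

In all branches, each entry of the original data has been multiplied by at most four factors between $1-h$ and $(1-h)^{-1}$. The radius has changed by at most $8h\alpha$. Since $h\le\varepsilon/20$, the resulting problem is an $\varepsilon$-neighbour. □

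## 6. Generalizations.

For $b=0$, $g=0$, $d=0$ the stationary points of (P1E) are eigenvectors of

$$(A^TA+S)x=\mu\,C^TCx. \tag{6.1}$$

Theorem 1.1 finds one for the smallest eigenvalue. A different test finds one for any other eigenvalue.

**Theorem 6.1.** Assume (A2), (A3) and $\operatorname{rank}C=n$, and let $1\le k\le n$. With the work, precision and probability of Theorem 1.1, one can compute $\hat\mu$ and $\hat x$ that are exactly the $k$-th smallest eigenvalue and a corresponding eigenvector of (6.1) for an $\varepsilon$-neighbour.

*Proof.* Add to (a)–(c) the requirement that the perturbed $C$ have rank $n$. Applied to a nonzero minor of $C$, (2.6) shows that this fails with probability $O(N^2/Q)$.

Now accept $\lambda$ if $H(\lambda)$ has fewer than $k$ negative eigenvalues. By (5.1), $1/\tau$ is accepted and $-1/\tau$ is rejected.

If $\tau$ is accepted and $-\tau$ is rejected, the $k$-th eigenvalue lies in $[-\tau,\tau]$ and is therefore zero. Let the columns of $X$ be a $C^TC$-orthonormal basis of $NS(H(0))$. Diagonalizing the pencil shows that the second limit in (4.3) exists and equals $v_0=XX^Tq$. By (c) this is a nonzero eigenvector, and we compute it as before.

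Otherwise bisection of one chain gives an accepted $\lambda$ followed by a rejected $\lambda-t_0e_i$. The $k$-th smallest eigenvalue of $H(\lambda)-tc_ic_i^T$ is positive at $t=0$ and negative at $t=t_0$, so it vanishes at some $t$ in between. Every null vector there is a multiple of $v=H(\lambda)^{-1}c_i$. Scale the rows of $C$ as in Lemma 4.1. By Sylvester's law of inertia, $\hat\mu=-\lambda^*$ is then the $k$-th eigenvalue, with eigenvector $v$.

In both cases the errors in the components of the vector are absorbed by the scaling $T$ of Section 5.3. □

For $C=I$ the neighbour has a diagonal matrix $C$, which can be moved into $S$ or $A$. We thus obtain any prescribed eigenvalue of a symmetric band matrix, or singular value of a band matrix, with entrywise relative backward error $O(\varepsilon)$. Every component of a corresponding eigenvector, or right singular vector, of the perturbed matrix is obtained with relative error $O(\varepsilon)$. For the values, this carries the backward stability results of [8, 9, 13] over to every fixed bandwidth, at the price of randomization and a longer mantissa.

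**Theorem 6.2.** Without assumption (A2), the conclusions of Theorems 1.1 and 6.1 can be reached, once the data are read, with a number of bit operations polynomial in $N$ and $\ell$.

*Proof.* Order the unknowns as in Section 1 with $w=N$. Only the evaluation of the determinants has to be changed.

Let $B$ be one of the matrices concerned. Apply Lemma 3.1 to the matrix $B'$ that retains the entries of a single permutation. It shows that every term of $\det B$ has modulus at most $(9\kappa)^N|\det B|$. As in Theorem 3.1, this inequality survives the limit in the definition of regularity.

Solve the assignment problem [14] for the binary exponents of the nonzero entries of $B$. If there is no assignment, then $\det B=0$. Otherwise the dual solution scales the rows and columns by powers of two so that all entries have modulus less than $2$ and some term has modulus at least $1$.

The scaled determinant then has modulus at least $(9\kappa)^{-N}$. Forming the scaled entries to $O(N\ell)$ binary places therefore determines it to the relative accuracy $2^{-O(\ell)}$ needed in Section 5. The determinant of the rounded matrix can be evaluated exactly in polynomial time [4]. □

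We do not know whether the factor $2^{O(w)}$ in Theorem 1.1 can be replaced by a power of $w$, or whether the randomization can be removed.

## References

[1] Adachi, S. and Nakatsukasa, Y., "Eigenvalue-Based Algorithm and Analysis for Nonconvex QCQP with One Constraint," Math. Program. 173 (2019).

[2] Arioli, M., Duff, I. S. and de Rijk, P. P. M., "On the Augmented System Approach to Sparse Least-Squares Problems," Numer. Math. 55 (1989).

[3] Banks, J., Garza-Vargas, J., Kulkarni, A. and Srivastava, N., "Pseudospectral Shattering, the Sign Function, and Diagonalization in Nearly Matrix Multiplication Time," Found. Comput. Math. 23 (2023).

[4] Bareiss, E. H., "Sylvester's Identity and Multistep Integer-Preserving Gaussian Elimination," Math. Comp. 22 (1968).

[5] Bauer, F. L., "Optimally Scaled Matrices," Numer. Math. 5 (1963).

[6] Cheung, D. and Cucker, F., "Smoothed Analysis of Componentwise Condition Numbers for Sparse Matrices," IMA J. Numer. Anal. 35 (2015).

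[7] Cox, A. J. and Higham, N. J., "Stability of Householder QR Factorization for Weighted Least Squares Problems," Numerical Analysis 1997, Pitman Research Notes in Mathematics 380 (1998), 57–73.

[8] Demmel, J. W. and Gragg, W., "On Computing Accurate Singular Values and Eigenvalues of Matrices with Acyclic Graphs," Linear Algebra Appl. 185 (1993).

[9] Demmel, J. and Kahan, W., "Accurate Singular Values of Bidiagonal Matrices," SIAM J. Sci. Stat. Comput. 11 (1990).

[10] Gander, W., "On the Linear Least Squares Problem with a Quadratic Constraint," Stanford Computer Science Department Report STAN-CS-78-697 (1978).

[11] Gilbert, F. and Backus, G. E., "Propagator Matrices in Elastic Wave and Vibration Problems," Geophysics 31 (1966).

[12] Jiang, R. and Li, D., "A Linear-Time Algorithm for Generalized Trust Region Subproblems," SIAM J. Optim. 30 (2020); arXiv:1807.07563.

[13] Kahan, W., "Accurate Eigenvalues of a Symmetric Tri-Diagonal Matrix," Stanford Computer Science Department Report CS41 (1966).

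[14] Kuhn, H. W., "The Hungarian Method for the Assignment Problem," Naval Res. Logist. Quart. 2 (1955).

[15] Moré, J. J., "Generalizations of the Trust Region Problem," Optim. Methods Softw. 2 (1993).

[16] Moré, J. J. and Sorensen, D. C., "Computing a Trust Region Step," SIAM J. Sci. Stat. Comput. 4 (1983).

[17] Parlett, B. N. and Dhillon, I. S., "Fernando's Solution to Wilkinson's Problem: An Application of Double Factorization," Linear Algebra Appl. 267 (1997).

[18] Rump, S. M., "Structured Perturbations Part II: Componentwise Distances," SIAM J. Matrix Anal. Appl. 25 (2003).

[19] Sankar, A., Spielman, D. A. and Teng, S.-H., "Smoothed Analysis of the Condition Numbers and Growth Factors of Matrices," SIAM J. Matrix Anal. Appl. 28 (2006).

[20] Skeel, R. D., "Iterative Refinement Implies Numerical Stability for Gaussian Elimination," Math. Comp. 35 (1980).

[21] Wang, A. L. and Kılınç-Karzan, F., "The Generalized Trust Region Subproblem: Solution Complexity and Convex Hull Results," Math. Program. 191 (2022); arXiv:1907.08843.
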